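\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\title{\bf A short proof of universality of the Bessel kernel\\
for chiral complex matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Nishigaki's universality theorem: in the
chiral model of a square complex matrix with a confining polynomial
potential, the microscopic correlation functions at the origin are
determinants of the Bessel kernel of order zero. The only asymptotic input
is the existence of a large-$N$ spectral density which is continuous at the
origin. The matrix of $\dd/\dd\lambda$ in the basis of orthonormal
polynomials is triangular, and an integration by parts shows that its
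symmetric part is nearly of rank one. It is therefore close to a multiple
of the operator $\int_0^t$, whose exponential generates $J_0$.
\end{abstract}

Local eigenvalue statistics of a large random matrix are expected to depend
on the potential only through the mean level spacing. At a hard edge of the
spectrum of a unitary ensemble they are described by the Bessel kernel. This
kernel was first obtained for the classical ensembles, whose orthogonal
polynomials are known explicitly \cite{NS,For,VZ,TW}.

Its universality for chiral complex matrix models was derived by Nishigaki
\cite{Nis} from a continuum limit of the three-term recursion. That
derivation and its extensions \cite{ADMN,KF} take for granted that the
recursion coefficients behave regularly at large $N$. Kuijlaars and
Vanlessen \cite{KV} (see also \cite{Van}) removed such assumptions by a
steepest descent analysis of a Riemann--Hilbert problem, which requires
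global and local parametrices. For weights independent of $N$ there are
Lubinsky's comparison with a solvable weight \cite{Lub} and the method of
canonical systems \cite{ELW}. Rider and Waters \cite{RW} treat
$\beta$-ensembles, under a convexity assumption, by a detailed study of a
bidiagonal model. Recently, local limits have been characterised as the
unique solutions of infinite hierarchies of loop equations \cite{BH,Ria},
and a hard-edge version is announced in ref.~\cite{Ria}. Each of these
methods reaches beyond the model of ref.~\cite{Nis} in some direction. Our
purpose is to show that this model itself needs only integration by parts
and a Hilbert--Schmidt estimate.

The model is
\begin{equation}
Z=\int \dd M\,\exp\Bigl\{-\frac N2\tr V(M^2)\Bigr\},\qquad
M=\begin{pmatrix}0&C^\dagger\\ C&0\end{pmatrix},\qquad
V(\lambda)=\sum_{k=1}^{r}\frac{g_k}{k}\lambda^k ,
\label{model}
\end{equation}
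where $C$ is a complex $N\times N$ matrix, the $g_k$ are fixed real numbers
and $g_r>0$. Its correlation functions are
\begin{equation}
\rho_N(z_1,\dots,z_s)=
\Bigl\langle\prod_{a=1}^s\frac1{2N}\tr\delta(z_a-M)\Bigr\rangle ,
\end{equation}
with the contact terms at $z_a=\pm z_b$ omitted as usual. Let $\rho$ be the
large-$N$ spectral density. All we use about it is that it is a probability
density such that
\begin{equation}
\rho_N(z)\,\dd z\to\rho(z)\,\dd z\ \ \text{weakly},\qquad
\rho\ \text{is continuous at}\ z=0 .
\label{macro}
\end{equation}
This is part of the setting of ref.~\cite{Nis}, where $\rho$ is moreover
supported on one interval and $\rho(0)>0$. In fact (\ref{macro}) holds for
every potential in (\ref{model}).\footnote{This follows from two standard
macroscopic results, which are not used elsewhere in this article. The mean
eigenvalue distribution of $C^\dagger C$ converges weakly to the probability
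measure $\sigma$ on $[0,\infty)$ minimising
$\int V\dd\sigma-\iint\log|\lambda-\mu|\,\dd\sigma\,\dd\sigma$
\cite[\S5.5]{HP}. For a confining polynomial $U$, the unique probability
measure $\nu$ on $\mathbb R$ minimising
$\int U\dd\nu-\iint\log|z-z'|\,\dd\nu\,\dd\nu$ has a continuous density
\cite{DKM}. For $U(z)=V(z^2)/2$ this minimiser is even, and on even measures
the substitution $\lambda=z^2$ turns the second functional into half the
first.}
Put $u=\pi\rho(0)$. We shall prove that the limit of
$\rho_N(\zeta_1/N,\dots,\zeta_s/N)$ is given by the Bessel kernel
\begin{equation}
K(x,y)=u\,\frac{\sqrt x\,J_1(2u\sqrt x)\,J_0(2u\sqrt y)
-\sqrt y\,J_1(2u\sqrt y)\,J_0(2u\sqrt x)}{x-y}\,;
\label{bessel}
\end{equation}
the precise statement is (\ref{thm1}), (\ref{thm2})
below.\footnote{The kernel is printed in ref.~\cite{Nis} with the prefactor
$2u$. The prefactor $u$ is the one that agrees with the spectral density
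given there, and with ref.~\cite{ADMN}.}

The tools are old. The identity (\ref{key}) below is the starting point of
the ladder-operator method \cite{CI,KF}, and its entries on and next to the
diagonal are used in ref.~\cite{Nis}, following Morris \cite{Mor}. The
replacement of a matrix by an integral operator with a piecewise constant
kernel goes back to Widom and Shampine \cite{Wid,Sha}. B\"ottcher and
D\"orfler \cite{BD} applied it to the derivative in the Laguerre basis, and
obtained Volterra operators, in their work on Markov inequalities.
Ref.~\cite{RW} applies it to the inverse of a bidiagonal matrix. That a
Volterra operator with a rank-one real part is essentially the integration
operator is a theorem of Liv\v{s}ic (see \cite{GK}), which motivates our
argument but is not used in it. What we have not found in the literature is
the observation that (\ref{key}) forces the derivative to be close to this
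operator for a general potential, and that universality follows at once.

\bigskip

We begin with two standard finite-$N$ formulae \cite{Meh}. The eigenvalues
$\lambda_1,\dots,\lambda_N\ge0$ of $C^\dagger C$ have a joint density
proportional to
\begin{equation}
W=\prod_{i<j}(\lambda_i-\lambda_j)^2\,\prod_i w(\lambda_i),\qquad
w=\e^{-NV}.
\end{equation}
Let $p_0,p_1,\dots$ be the orthonormal polynomials for $w$ on $[0,\infty)$.
Their zeros lie in $(0,\infty)$, so we may choose $p_n(0)>0$. Put
\begin{equation}
K_N(\lambda,\mu)=\sqrt{w(\lambda)w(\mu)}\;\frac1N
\sum_{n=0}^{N-1}p_n(\lambda)p_n(\mu),\qquad
\sigma_N(\lambda)=K_N(\lambda,\lambda).
\label{KN}
\end{equation}
The Gaudin--Mehta formula states that
\begin{equation}
\Bigl\langle\frac1{N^s}\sum_{i_1,\dots,i_s\ \mathrm{distinct}}\
\prod_{a=1}^s\delta(\mu_a-\lambda_{i_a})\Bigr\rangle
=\det_{1\le a,b\le s}K_N(\mu_a,\mu_b).
\label{GM}
\end{equation}
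In particular $\sigma_N$ is the mean eigenvalue density, of total mass one.
Since $M$ has the eigenvalues $\pm\sqrt{\lambda_i}$,
\begin{equation}
\rho_N(z_1,\dots,z_s)=|z_1\cdots z_s|\det_{1\le a,b\le s}K_N(z_a^2,z_b^2).
\label{rhodet}
\end{equation}
From now on, integrals written without limits run over
$\lambda\in[0,\infty)$.

We need one a priori bound. Let $\phi$ be a rational function without poles
on $[0,\infty)$ and with $\phi(0)=0$. The integral of
$\sum_i\partial_i\bigl(\phi(\lambda_i)W\bigr)$ over $[0,\infty)^N$ vanishes,
which is the familiar loop equation
\begin{equation}
\Bigl\langle\frac1{N^2}\sum_{i,j}
\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}\Bigr\rangle
=\int\phi\,V'\sigma_N .
\label{loop}
\end{equation}
Here the terms $i=j$ are read as $\phi'(\lambda_i)$. For $\phi=\lambda^r$
the quotient is at most $r(\lambda_i^{r-1}+\lambda_j^{r-1})$, so
$\int(2r\lambda^{r-1}-\lambda^rV')\,\sigma_N\ge0$. The polynomial
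$(V')^2+2r\lambda^{r-1}-\lambda^rV'$ has the leading term
$-g_r\lambda^{2r-1}$, so it is bounded above on $[0,\infty)$, say by $c^2$
with $c>0$. Hence, for all $N$,
\begin{equation}
\int (V')^2\,\sigma_N\le c^2 .
\label{bound}
\end{equation}

Now collect the rescaled polynomials into a column vector,
\begin{equation}
\psi(x)=\frac1N\Bigl(p_n\bigl(x/N^2\bigr)\Bigr)_{0\le n<N},\qquad
v=\psi(0).
\end{equation}
Expanding $p_n'$ in $p_0,\dots,p_{n-1}$ gives $\psi'=-B\psi$, that is,
\begin{equation}
\psi(x)=\e^{-xB}v,\qquad
B_{nm}=-\frac1{N^2}\int p_n'\,p_m\,w,\qquad
B_{nm}=0\ \ \text{for}\ m\ge n .
\label{exp}
\end{equation}
The relation $\int(p_np_mw)'=-p_n(0)p_m(0)$ reads
\begin{equation}
B+B^{T}=vv^{T}-E,\qquad E_{nm}=\frac1N\int V'p_np_m\,w .
\label{key}
\end{equation}
The matrix $E$ is small in the Hilbert--Schmidt norm. Indeed, Bessel's
inequality for each of the functions $V'p_n$, followed by (\ref{bound}),
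gives
\begin{equation}
\|E\|_{\rm HS}^2=\sum_{n,m<N}E_{nm}^2
\le\frac1{N^2}\sum_{n<N}\int (V'p_n)^2\,w
=\frac1N\int (V')^2\sigma_N\le\frac{c^2}{N}.
\label{small}
\end{equation}
Since $\tr B=0$, the trace of (\ref{key}) and the Cauchy--Schwarz inequality
give
\begin{equation}
\tau_N\equiv\sum_{n<N}v_n^2=\tr E=\int V'\sigma_N\le c .
\label{tau}
\end{equation}

The main step is to regard $B$ as an integral operator. Cut $[0,\tau_N]$,
from left to right, into intervals $I_0,\dots,I_{N-1}$ of lengths
$v_0^2,\dots,v_{N-1}^2$. To a vector $\xi$ and a matrix $X$ associate a
function in $L^2(0,\tau_N)$ and an integral kernel by
\begin{equation}
\hat\xi(t)=\frac{\xi_n}{v_n},\qquad
\hat X(t,t')=\frac{X_{nm}}{v_nv_m}\qquad(t\in I_n,\ t'\in I_m).
\end{equation}
This preserves scalar products and Hilbert--Schmidt norms, and
$\widehat{X\xi}=\hat X\hat\xi$. The vector $v$ becomes the constant function
$1$, so (\ref{exp}) and (\ref{key}) become
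\begin{equation}
\hat\psi(x)=\e^{-x\hat B}\,1,\qquad
\hat B(t,t')=0\ \ \text{for}\ t'>t,\qquad
\hat B(t,t')+\hat B(t',t)=1-\hat E(t,t').
\end{equation}
The last two relations force $\hat B(t,t')=1-\hat E(t,t')$ for $t'<t$.
Compare this with the integration operator $(Sh)(t)=\int_0^th(t')\,\dd t'$,
whose kernel is $0$ for $t'>t$ and $1$ for $t'<t$. The kernel of $S-\hat B$
is that of $\hat E$ restricted to $t'<t$. An operator norm is at most the
Hilbert--Schmidt norm, so (\ref{small}) and (\ref{tau}) yield
\begin{equation}
\|S-\hat B\|\le\frac{c}{\sqrt N},\qquad
\|S\|\le\tau_N\le c,\qquad \|\hat B\|\le 2c .
\end{equation}
By telescoping, $\|S^k-\hat B^k\|\le k(2c)^{k-1}c/\sqrt N$. Summing the
exponential series, we get
$\|\e^{-xS}-\e^{-x\hat B}\|\le cx\,\e^{2cx}/\sqrt N$ for $x\ge0$. On the
other hand $S^k1=t^k/k!$, so
\begin{equation}
(\e^{-xS}1)(t)=\sum_{k\ge0}\frac{(-xt)^k}{(k!)^2}=J_0(2\sqrt{xt})
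\equiv j_x(t).
\end{equation}
As the function $1$ has norm $\sqrt{\tau_N}\le\sqrt c$, we have proved the
following.

\begin{lemma}\label{L1}
For all $N\ge1$ and $x\ge0$,
\begin{equation}
\bigl\|\hat\psi(x)-j_x\bigr\|_{L^2(0,\tau_N)}
\le\frac{c^{3/2}\,x\,\e^{2cx}}{\sqrt N}.
\end{equation}
\end{lemma}

On $I_n$ the function $\hat\psi(x)$ equals $p_n(x/N^2)/p_n(0)$. Thus
Lemma~\ref{L1} is a mean-square substitute for the asymptotics of individual
polynomials used in ref.~\cite{Nis}, which we neither need nor prove. Up to
the error term, the potential enters only through the length $\tau_N$.

To relate $\tau_N$ to $\rho(0)$ we use the loop equation once more, together
with the Poisson integral familiar from the Banks--Casher relation
\cite{BC}. Fix $\eta>0$ and put
\begin{equation}
f(\lambda)=\frac{\eta}{\lambda+\eta^2},\qquad
F=\frac1N\sum_if(\lambda_i),\qquad
G_N=\langle F\rangle=\int f\sigma_N
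=\int_{-\infty}^{\infty}\frac{\eta\,\rho_N(z)}{z^2+\eta^2}\,\dd z .
\end{equation}
Note that $0\le\eta f\le1$. The function $\phi=1-\eta f$ vanishes at $0$, and
its difference quotient is $f(\lambda)f(\mu)$. So (\ref{loop}) and
(\ref{tau}) give
\begin{equation}
\langle F^2\rangle=\tau_N-\int\eta f\,V'\sigma_N .
\end{equation}
By Cauchy--Schwarz, (\ref{bound}) and $(\eta f)^2\le\eta f$, the last
integral is at most $c\sqrt{\eta G_N}$ in modulus. By (\ref{GM}) with
$s=1,2$,
\begin{equation}
0\le\langle F^2\rangle-G_N^2
=\frac1N\int f^2\sigma_N
-\iint f(\lambda)f(\mu)K_N(\lambda,\mu)^2\,\dd\lambda\,\dd\mu
\le\frac1{N\eta^2}.
\end{equation}
Therefore
\begin{equation}
|\tau_N-G_N^2|\le\frac1{N\eta^2}+c\sqrt{\eta G_N}.
\label{tauG}
\end{equation}
By (\ref{macro}), $G_N$ tends to
$G(\eta)=\int_{-\infty}^\infty\eta\,\rho(z)\,\dd z/(z^2+\eta^2)$ as
$N\to\infty$, and $G(\eta)\to\pi\rho(0)=u$ as $\eta\to0$. Taking these two
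limits in (\ref{tauG}), in this order, we obtain:

\begin{lemma}\label{L2}
If (\ref{macro}) holds, then $\lim_{N\to\infty}\tau_N=u^2$.
\end{lemma}

We can now take the microscopic limit. By (\ref{KN}),
\begin{equation}
\frac1NK_N\Bigl(\frac x{N^2},\frac y{N^2}\Bigr)
=\sqrt{w(x/N^2)\,w(y/N^2)}\;\;\psi(x)\cdot\psi(y).
\end{equation}
Let $x,y$ range over a bounded subset of $[0,\infty)$. The square root is
$1+O(1/N)$ because $V(0)=0$. The scalar product equals that of $\hat\psi(x)$
and $\hat\psi(y)$ in $L^2(0,\tau_N)$. Since $|j_x|\le1$ and $\tau_N\le c$,
Lemma~\ref{L1} gives, uniformly,
\begin{equation}
\frac1NK_N\Bigl(\frac x{N^2},\frac y{N^2}\Bigr)
=\int_0^{\tau_N}j_x(t)\,j_y(t)\,\dd t+O(N^{-1/2}).
\end{equation}
By Lemma~\ref{L2} the right-hand side tends uniformly to
$\int_0^{u^2}j_xj_y\,\dd t$. This is Lommel's integral. Namely,
$(tj_x')'=-xj_x$ implies
$(x-y)j_xj_y=\bigl(t\,(j_xj_y'-j_x'j_y)\bigr)'$, and
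$tj_x'=-\sqrt{xt}\,J_1(2\sqrt{xt})$, so the integral equals
(\ref{bessel}). Together with (\ref{rhodet}) this completes the proof of the
theorem.

\begin{theorem}
Consider the model (\ref{model}) with a real polynomial $V$, $g_r>0$. Let
$\rho$ be its large-$N$ spectral density, as in (\ref{macro}). Let $K$ be
the kernel (\ref{bessel}) with $u=\pi\rho(0)$, extended to $x=y$ by
continuity. Then
\begin{equation}
\lim_{N\to\infty}\frac1NK_N\Bigl(\frac x{N^2},\frac y{N^2}\Bigr)=K(x,y)
\label{thm1}
\end{equation}
uniformly for bounded $x,y\ge0$, and for every $s\ge1$
\begin{equation}
\lim_{N\to\infty}\rho_N\Bigl(\frac{\zeta_1}N,\dots,\frac{\zeta_s}N\Bigr)
=|\zeta_1\cdots\zeta_s|\det_{1\le a,b\le s}K(\zeta_a^2,\zeta_b^2)
\label{thm2}
\end{equation}
uniformly for bounded real $\zeta_1,\dots,\zeta_s$.
\end{theorem}

For $s=1$, letting $y\to x$ in (\ref{bessel}) gives the microscopic spectral
density
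\begin{equation}
\lim_{N\to\infty}\rho_N(\zeta/N)=\bigl(\pi\rho(0)\bigr)^2\,|\zeta|\,
\Bigl(J_0^2\bigl(2\pi\rho(0)\zeta\bigr)
+J_1^2\bigl(2\pi\rho(0)\zeta\bigr)\Bigr).
\end{equation}

\bigskip

We have thus recovered the universality theorem of ref.~\cite{Nis} in full,
including the identification of the scale with $\rho(0)$. The support of
$\rho$ may consist of any number of intervals. The theorem also holds when
$\rho(0)=0$, where it says that the correlations vanish on the scale $1/N$.
The proof uses neither the three-term recursion nor the
Christoffel--Darboux identity, and no asymptotics of a solvable ensemble.
No regularity of $p_n(0)$ in $n$ is needed, because these numbers only
determine how $[0,\tau_N]$ is cut, and the operator $S$ does not depend on
the cutting.

Like ref.~\cite{Nis}, we have treated only square complex matrices without
a determinant factor. A factor $\lambda^\alpha$ in the weight changes the
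rank-one term in (\ref{key}). For that case, and for an $O(1/N)$ error term,
see refs.~\cite{KV,Van}.

\end{document}
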